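# Breakdown of Multivariate Regression with Gross Errors on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gross-error model of Zhang, Shi, Sun and Cheng fits $\mathrm{Exp}_p(\sum_j x^jv_j)$ to manifold-valued responses while moving suspect responses along geodesics. We ask how many of the $N$ responses can be corrupted, with the covariates fixed, before its global minimizers become unbounded. The Euclidean criterion involves neither the origin of the covariates nor the dimension of the response. On curved spaces both can matter. We give a condition on the design that excludes breakdown on every Hadamard manifold. For two or more covariates in general position it is sharp, apart from ties, on large symmetric positive definite (SPD) matrices. Every such design has a translate for which one gross error causes breakdown on $n\times n$ SPD matrices with $n\ge 2N^2$. In contrast, centered covariates keep a third of the unpenalized Euclidean tolerance, rounded down, on every Hadamard manifold. Finally, take two covariates in general position whose unpenalized Euclidean tolerance is proportional to $N$. The number of errors needed on $n\times n$ SPD matrices then has order $\min\{N,\,1+L+N^2/n\}$, where $L$ is the penalized $\ell_1$ residual of regressing the constant 1 on the covariates.

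**Index Terms.** Manifold-valued data, multivariate regression, gross error, breakdown point, positive definite matrices.

## 1 Introduction

We study regression of a response $y$ on a Riemannian manifold $\mathcal M$ against a covariate vector $x\in\mathbb R^d$. Typical responses are diffusion tensors and covariance matrices, and a standard model is $y\approx\mathrm{Exp}_p(\sum_jx^jv_j)$ [2]. Zhang et al. [1] equip this model with a sparse correction of the responses. They analyze an algorithm for the resulting problem and report that it withstands many random gross errors.

In this model the intercept $p$ is also the point from which every prediction is shot. Translating the covariates, which is a reparametrization in a flat space, can therefore change the family of fits. This suggests a question that, to our knowledge, has not been raised: *does the number of gross errors that the estimator withstands depend on where the origin of the covariates lies?*

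It does, for the following reason. Place $p$ far from the data and shoot back towards them in nearly parallel directions, one for each sample. A geodesic that shares a flat with the data can return near them, while a generic one misses by about twice the distance. On large SPD matrices, a single linear map $x\mapsto\sum_jx^jv_j$ can make the clean samples return comparatively close and the corrupted samples miss.

We make three contributions.

1. We give a criterion for boundedness on all Hadamard manifolds (Theorem 1). For $d\ge2$ and designs in general position, large SPD matrices attain it apart from ties (Theorem 2).
2. We deduce that translating such a design can make one error fatal on large matrices, whereas centering gives a guarantee that is independent of curvature and dimension (Corollary 1).
3. We quantify how large the matrices must be. For two covariates in general position, our bounds match up to a constant factor whenever the unpenalized Euclidean tolerance is proportional to $N$ (Theorem 3). For any $d$ and almost every design, order $dn^2$ samples restore a quarter of that tolerance (Theorem 4).

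### 1.1 Related work

For Euclidean responses, the fixed-design breakdown of $\ell_1$ and Huber regression was characterized by He et al. [3], Ellis and Morgenthaler [4], and Mizera and Müller [5]. Lemma 1 and the flat condition below adapt their ideas. The equivalence of a sparse correction with a Huber loss is also known; see [6].

On manifolds, breakdown point $1/2$ has been established for location estimators, including geometric medians [7], Huber means [8] and transformed Fréchet means [9]. These results involve no design. The closest work is that of Shin and Oh [10], who study $\ell_1$, Huber and Tukey geodesic regression through efficiency calculations and experiments. Their algorithm centers the covariates, and Corollary 1 gives a robustness reason for doing so. Baran and Bergmann [11] treat the computation of robust geodesic regression. We know of no earlier fixed-design breakdown bound for the multivariate model on a curved space.

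## 2 Background

Subsection 2.1 collects the geometric facts we use. Subsection 2.2 recalls the estimator and defines breakdown.

### 2.1 Hadamard manifolds and SPD matrices

A Hadamard manifold is a complete, simply connected Riemannian manifold of nonpositive curvature. We take its dimension to be positive. Distance to a point is convex along geodesics, and for $u,w\in T_p\mathcal M$,
$$\|w-u\|\le\mathrm{dist}(\mathrm{Exp}_pw,\mathrm{Exp}_pu)\le\|w\|+\|u\|.\tag{1}$$
Every nonempty bounded set has a unique circumcenter, which is fixed by all isometries preserving the set [12, Ch. II.2].

The SPD matrices $\mathcal S_{++}(n)$ form a Hadamard manifold with $\mathrm{dist}(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|$, where the norm is Frobenius. Congruences act transitively by isometries, and $\mathrm{Exp}_I A=e^A$. Moreover $\mathrm{dist}(e^A,e^B)\ge\|A-B\|$, with equality when $A$ and $B$ commute [13, Ch. 6]. Throughout, $n\ge2$.

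### 2.2 Multivariate regression with gross errors

Write $\theta=(p,v_1,\dots,v_d)$, $Vx=\sum_jx^jv_j$ and $\hat y_i=\mathrm{Exp}_p(Vx_i)$. For fixed $\lambda\ge0$ and $\rho>0$, the estimator of [1] minimizes
$$\frac12\sum_{i=1}^N\mathrm{dist}^2(\mathrm{Exp}_{y_i}g_i,\hat y_i)+\lambda\sum_{j=1}^d\|v_j\|+\rho\sum_{i=1}^N\|g_i\|\tag{2}$$
over $\theta$ and $g_i\in T_{y_i}\mathcal M$. Put $\tau=\lambda/\rho$. Fix $o\in\mathcal M$ and set $|\theta|=\mathrm{dist}(o,p)+\sum_j\|v_j\|$.

**Definition 1.** Fix the responses outside $S\subseteq\{1,\dots,N\}$ and let those in $S$ range over $\mathcal M$. The set $S$ is *harmless* if, for every choice of the fixed responses, $|\hat\theta|$ is bounded over all resulting global minimizers. It is *fatal* if, for every such choice, $|\hat\theta|$ is unbounded. The *tolerance* $m(\mathcal M)$ is the largest $m$ such that all sets of size at most $m$ are harmless.

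**Assumption 1.** The design satisfies:

- (i) $x_1,\dots,x_N$ affinely span $\mathbb R^d$;
- (ii) $d\ge2$, and any $d$ of the $x_i$ are linearly independent.

Condition (i) is always in force and guarantees that minimizers exist. Condition (ii), which we call general position, is used only where stated.

## 3 Our Approach

All proofs are given in the supplementary section.

### 3.1 From Euclidean spaces to manifolds

For $a\in\mathbb R$ and $b\in\mathbb R^d$, define a flat and a curved balance:
$$\Phi^{\rm f}_S(a,b)=\sum_{i\in S}|a-b\cdot x_i|-\sum_{i\notin S}|a-b\cdot x_i|-\tau\|b\|_1,$$
$$\Phi^{\rm c}_S(a,b)=\sum_{i\in S}\big(|a|+|b\cdot x_i|\big)-\sum_{i\notin S}|a-b\cdot x_i|-\tau\|b\|_1.$$
Let $\Delta^{\rm f}(S)\le\Delta^{\rm c}(S)$ be their maxima over $|a|+\|b\|_1=1$. Translating the design preserves the sign of $\Delta^{\rm f}(S)$, but can change that of $\Delta^{\rm c}(S)$.

**Theorem 1.** *Let $\mathcal M$ be any Hadamard manifold.*

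1. *If $\Delta^{\rm c}(S)<0$, then $S$ is harmless, and every minimizer satisfies*
$$|\hat\theta|\le\frac{2\sum_{i\notin S}\mathrm{dist}(o,y_i)+N\rho/2}{|\Delta^{\rm c}(S)|}.$$
2. *If $\Delta^{\rm f}(S)>0$, then $S$ is fatal.*
3. *If $\mathcal M$ is Euclidean or $d=1$, then assertion 1 holds with $\Delta^{\rm f}$ in place of $\Delta^{\rm c}$.*

### 3.2 Connections to existing works

**Example 1.** For $\mathcal M=\mathbb R$ and $\lambda=0$, assertions 2 and 3 give the classical criterion [3]–[5], apart from ties. Accordingly, we define the *Euclidean tolerance* $m_0$ as the largest $m$ such that
$$\sum_{i\in T}|a-b\cdot x_i|<\sum_{i\notin T}|a-b\cdot x_i|\quad\text{whenever }|T|\le m,\ (a,b)\ne0.\tag{3}$$
This unpenalized quantity is translation invariant, and $m_0<N/2$.

**Example 2.** If $\tau>\sum_i\|x_i\|_\infty$, then $\Delta^{\rm c}(S)<0$ for all $|S|<N/2$. Heavy penalization thus gives the breakdown point $1/2$ of the Huber mean [8].

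### 3.3 Sharpness on SPD matrices

The curved balance uses the upper bound in (1) at every corrupted sample and the lower bound at every clean sample. These demands can be met approximately and simultaneously, although $Vx$ is linear in $x$.

**Theorem 2.** *Suppose Assumption 1 holds and $0<|S|<N$. Put $k=\lceil(N-|S|)/(d-1)\rceil$. If some $(a,b)$ satisfies*
$$\Phi^{\rm c}_S(a,b)>\frac kn\sum_{i\notin S}\big(|a|+|b\cdot x_i|\big),\tag{4}$$
*then $S$ is fatal on $\mathcal S_{++}(n)$. In particular, if $\Delta^{\rm c}(S)>0$, then $S$ is fatal on $\mathcal S_{++}(n)$ for all large $n$.*

Under these assumptions, and unless $\Delta^{\rm c}(S)=0$, the sign of $\Delta^{\rm c}(S)$ therefore decides whether $S$ is harmless on all Hadamard manifolds.

The influence of the origin is measured by
$$L=\min_{b\in\mathbb R^d}\Big\{\sum_{i=1}^N|1-b\cdot x_i|+\tau\|b\|_1\Big\}\in(0,N].$$

**Corollary 1.**

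1. *On every Hadamard manifold, $m(\mathcal M)\ge\lfloor m_0L/(2N+L)\rfloor$. If $\sum_ix_i=0$, then $L=N$ and $m(\mathcal M)\ge\lfloor m_0/3\rfloor$.*
2. *Under Assumption 1, with $k$ as in Theorem 2, every $S$ with $L/2+kN/n\le|S|<N$ is fatal on $\mathcal S_{++}(n)$.*
3. *Under Assumption 1, let $u$ be a unit vector and $n\ge2N^2$. For all large $t$, every single index is fatal on $\mathcal S_{++}(n)$ for the design $\{x_i+tu\}$.*

Assertion 3 holds for every fixed $\lambda$ and $\rho$, and the translation leaves $m_0$ unchanged.

### 3.4 The role of the matrix size

For two covariates, the term $N^2/n$ in Corollary 1 has the right order.

**Theorem 3.** *Suppose Assumption 1 holds and $d=2$. Then*
$$m(\mathcal S_{++}(n))\ge\Big\lfloor\frac{m_0}{29+140\,n/N}\Big\rfloor.$$
*Consequently, with $\mathsf B=\min\{N,\ 1+L+N^2/n\}$,*
$$\frac{m_0}{173N}\,\mathsf B\ \le\ 1+m(\mathcal S_{++}(n))\ \le\ \mathsf B.$$

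Suppose $m_0$ is proportional to $N$ and the origin is so remote that $L\le1$. The number of errors needed is then of order $N$ for $n\lesssim N$, of order $N^2/n$ for $N\lesssim n\lesssim N^2$, and one for $n\ge2N^2$.

For more covariates we have the following bound, which is also independent of $L$.

**Theorem 4.** *Let $K=(d+1)n(n+1)/2+n$ and $N\ge4K$. For Lebesgue-almost every design, $m(\mathcal S_{++}(n))\ge\lfloor m_0/4\rfloor$.*

Both proofs replace the matrix exponential by a polynomial in $Vx$. The size of this polynomial at the clean samples then controls its size at a corrupted sample.

## 4 Worked Examples

We take $\lambda=0$. All values below follow from the theorems.

### 4.1 A synthetic design

Let $N\ge7$ be odd and $x_i=(t+\cos\frac{2\pi i}N,\ \sin\frac{2\pi i}N)$.

First take $t=0$, and put $r_i=|a-b\cdot x_i|$ and $A=|a|+\|b\|_2$. Then $r_i\le A$ and $\sum r_i^2=N(a^2+\|b\|_2^2/2)\ge NA^2/3$, so $\sum r_i\ge NA/3$. It follows that $\Phi_S^{\rm c}\le(2|S|-N/3)A$. Fewer than $N/6$ errors are thus harmless on every Hadamard manifold, and $m_0\ge\lceil N/6\rceil-1$ for every $t$.

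For $t\ge1$, the same estimate and the choice $b=(1/t,0)$ give $N/(3t)\le L\le N/t$. Assumption 1 holds for all but finitely many $t$. For those $t\geq1$ where it holds, Theorem 3 gives, with absolute constants,
$$1+m(\mathcal S_{++}(n))\asymp\min\{N,\ 1+N/t+N^2/n\}.$$

### 4.2 An uncentered calendar year

Suppose $N=40$, Assumption 1 holds, and one covariate is a date between 1995 and 2005. Then $L\le0.1$. By Corollary 1, errors at any prescribed indices are fatal at the following matrix sizes.

| Covariates | One error | Four errors |
|---|---|---|
| $d=2$ | $n\ge1643$ | $n\ge365$ |
| $d=5$ | $n\ge422$ | $n\ge92$ |

These sizes are those of large covariance or connectivity matrices, far above the $3\times3$ tensors of [1].

## 5 Conclusion and Future Work

For two or more covariates in general position, the robustness of (2) on SPD matrices depends on the covariate origin and on the matrix size. Centering gives a guarantee on all Hadamard manifolds, although on a curved space it can also change the model.

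Several questions remain. For $d\ge3$, our bounds leave a gap between sample sizes of order $dn$ and $dn^2$. We have not treated ties. Designs with proportional covariate vectors, which a 0/1 covariate can produce, are covered by Theorem 1 but not by the sharpness results. Finally, our statements concern global minimizers, and we do not know whether a local method such as PALMR [1] reaches the distant ones.

## Supplementary: Proofs

### S.1 Reduction and proof of Theorem 1

For vectors $w,v_1,\dots,v_d$ in a Euclidean space, let $\Phi_S(w,V)$ denote either balance with absolute values replaced by norms. Then
$$\Phi_S(w,V)\le\Delta(S)\Big(\|w\|+\sum_j\|v_j\|\Big).\tag{5}$$
This is the standard Gaussian averaging argument. Apply the scalar inequality to $a=\langle\zeta,w\rangle$ and $b_j=\langle\zeta,v_j\rangle$, with $\zeta$ standard Gaussian, and use $\mathbb E|\langle\zeta,u\rangle|=\sqrt{2/\pi}\,\|u\|$.

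Put $f_i(\theta)=\mathrm{dist}(o,\hat y_i)$ and
$$G_S(\theta)=\sum_{i\in S}f_i-\sum_{i\notin S}f_i-\tau\sum_j\|v_j\|,\qquad C_0=\sum_{i\notin S}\mathrm{dist}(o,y_i).$$

**Lemma 1.** *Minimizers exist, and each satisfies $G_S(\hat\theta)\ge-2C_0-N\rho/2$. If $\sup_\theta G_S=\infty$, then $S$ is fatal.*

*Proof.* The optimal corrected response lies on the geodesic from $y_i$ to $\hat y_i$. Eliminating $g_i$ therefore leaves the Huber loss of $r=\mathrm{dist}(y_i,\hat y_i)$, which lies between $\rho r-\rho^2/2$ and $\rho r$. The reduced objective $F$ thus satisfies
$$0\le\sum_i\mathrm{dist}(y_i,\hat y_i)+\tau\sum_j\|v_j\|-F(\theta)/\rho\le N\rho/2.\tag{6}$$
Assumption 1(i), (1), and (5) with $S=\emptyset$ and $\tau=0$ give $\sum_if_i\ge c|\theta|$ for some $c>0$. Hence $F$ is coercive and attains its minimum.

Compare $\hat\theta$ with $(o,0)$ in (6). Use $\mathrm{dist}(y_i,\hat y_i)\ge\mathrm{dist}(o,y_i)-f_i$ on $S$, and $\mathrm{dist}(y_i,\hat y_i)\ge f_i-\mathrm{dist}(o,y_i)$ off $S$. This gives the lower bound on $G_S(\hat\theta)$.

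Finally, given $\theta$, set $y_i=\hat y_i(\theta)$ for $i\in S$. Then $F(\hat\theta)\le F(\theta)$, (6) and the triangle inequality give
$$\sum_{i\in S}f_i(\hat\theta)\ge G_S(\theta)-C_0-N\rho/2.$$
So $\hat\theta$ is unbounded if $G_S$ is unbounded above. ∎

*Proof of Theorem 1.* Let $w=\mathrm{Exp}_p^{-1}o$. By (1) and (5), $G_S(\theta)\le\Phi^{\rm c}_S(w,V)\le\Delta^{\rm c}(S)|\theta|$. Lemma 1 gives assertion 1.

For assertion 2, take a unit-speed geodesic $\gamma$ with $\gamma(0)=o$. The choice $p=\gamma(Ra)$, $v_j=-Rb_j\gamma'(Ra)$ gives $G_S=R\,\Phi^{\rm f}_S(a,b)$. Let $R\to\infty$.

In a Euclidean space $G_S=\Phi_S^{\rm f}(w,V)$, so (5) proves assertion 3 there.

Now let $d=1$ and $s=\|v_1\|$. The function $f(t)=\mathrm{dist}(o,\mathrm{Exp}_p(tv_1))$ is convex and $s$-Lipschitz. Restrict it to an interval $[t_-,t_+]$ containing $0$ and all $x_i$, and extend it with slopes $-s$ and $s$. The extension is convex, so it equals $h+\int|t-c|\,d\mu(c)$ for a positive measure $\mu$ of mass $s$ on that interval. The triangle inequality gives
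$$2h+s(t_+-t_-)=f(t_-)+f(t_+)\ge s(t_+-t_-),$$
so $h\ge0$. Therefore
$$G_S=\Phi^{\rm f}_S(h,0)+\int\Phi^{\rm f}_S(c,1)\,d\mu(c)\le\Delta^{\rm f}(S)\,(f(0)+s)=\Delta^{\rm f}(S)|\theta|.\qquad∎$$

### S.2 Proof of Theorem 2

We may assume $a\ge0$. Split the clean samples into $k$ groups of size at most $d-1$. By Assumption 1(ii), each group has a linear form that vanishes on it and at no $x_i$ with $i\in S$. Call these forms $c_1,\dots,c_k$, and extend the list with period $k$.

Let $A(x)$ be the symmetric tridiagonal matrix with zero diagonal and entries $A_{\alpha,\alpha+1}=c_\alpha(x)$. Let $W=\mathrm{diag}(w)$, where $w$ is the unit vector in the direction $(n+1-2\alpha)_{\alpha=1}^n$. For $\eta>0$, put
$$B(x)=(b\cdot x)W+\eta A(x),\qquad\ell_i=b\cdot x_i.$$
Start from $p=I$ and $Vx=RB(x)$, and apply a congruence taking $e^{RaW}$ to $o$. This produces $\theta_R$ with
$$f_i=\mathrm{dist}(e^{RaW},e^{RB(x_i)}),\qquad\sum_j\|v_j\|\le R\big(\|b\|_1+O(\eta)\big).$$

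*Corrupted samples.* For $i\in S$, all entries adjacent to the diagonal of $B(x_i)$ are nonzero. Its eigenvalues $\xi_1>\dots>\xi_n$ are therefore simple. Let $U$ be its orthogonal eigenvector matrix. The three-term recurrence gives $U_{n,j}\ne0$ and $U_{n-s,j}=U_{n,j}\pi_s(\xi_j)$, where $\pi_s$ is a polynomial of exact degree $s$. Hence every $q\times q$ minor from the last $q$ rows of $U$ is a nonzero multiple of a Vandermonde determinant. This classical fact also underlies the sorting property of the Toda flow [14].

By Cauchy–Binet, the $q$th elementary symmetric function of the eigenvalues of $e^{-RaW}e^{RB(x_i)}$ is
$$\sum_{|I|=|J|=q}(\det U_{IJ})^2\exp\Big(R\sum_{j\in J}\xi_j-Ra\sum_{\alpha\in I}w_\alpha\Big).$$
The largest exponent is attained by the last $q$ rows and the first $q$ columns, and its coefficient is positive. The sum is also within a factor $\binom nq$ of the product of the $q$ largest eigenvalues. Since $w_{n+1-q}=-w_q$, the $q$th largest log-eigenvalue is $R(aw_q+\xi_q)+O(1)$.

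Thus $f_i/R\to\|aw+\xi\|$. The ordered spectrum of $\ell_iW$ is $|\ell_i|w$, so this limit is $a+|\ell_i|+O(\eta)$.

*Clean samples.* For $i\notin S$, every $k$th entry adjacent to the diagonal vanishes. So $B(x_i)$ splits into consecutive blocks of size at most $k$. Let $\bar W$ be obtained by averaging the diagonal of $W$ on each block. A block of size $s$ contributes
$$\frac{s(s^2-1)}{n(n^2-1)}\le\frac{sk^2}{n^3}$$
to $\|W-\bar W\|^2$, so $\|W-\bar W\|\le k/n$. Also $\|\bar W\|\le1$, and $\bar W$ commutes with both $W$ and $B(x_i)$. Passing through $e^{Ra\bar W}$ gives
$$f_i/R\le a\|W-\bar W\|+\|a\bar W-B(x_i)\|\le|a-\ell_i|+(a+|\ell_i|)\frac kn+O(\eta).$$

By (4), $\liminf_R G_S(\theta_R)/R>0$ when $\eta$ is small. Lemma 1 finishes the proof. ∎

### S.3 Proof of Corollary 1

*Assertion 1.* Let $m=|S|\le m_0L/(2N+L)$. Equivalently, $2m/L\le\epsilon:=(m_0-m)/N$. For $(a,b)\ne0$, put $r_i=|a-b\cdot x_i|$ and $\Sigma=\sum_ir_i$.

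Form $T$ by adding to $S$ the $m_0-m$ clean indices with largest $r_i$. By (3), $\sum_{i\notin S}r_i>\Sigma/2$, so $2\sum_{T\setminus S}r_i\ge\epsilon\Sigma$. Applying (3) to $T$ now gives $2\sum_Sr_i-\Sigma<-\epsilon\Sigma$.

We also have $|a|+|b\cdot x_i|\le r_i+2|a|$ and $|a|L\le\Sigma+\tau\|b\|_1$. Hence
$$\Phi^{\rm c}_S(a,b)<(2m/L-\epsilon)(\Sigma+\tau\|b\|_1)\le0,$$
and Theorem 1 applies. For a centered design, $\sum_i|1-b\cdot x_i|\ge N$, so $L=N$.

*Assertion 2.* Take $a=1$ and a vector $b$ attaining $L$. With $m=|S|$,
$$\Phi^{\rm c}_S(1,b)=\sum_{i\in S}(1+|\ell_i|+|1-\ell_i|)-L\ge2m-L\ge2kN/n.$$
Meanwhile $\sum_{i\notin S}(1+|\ell_i|)\le2(N-m)+L<2N$. So (4) holds.

*Assertion 3.* Each determinant of $d$ translated design vectors is a polynomial in $t$ that is nonzero at $t=0$. Assumption 1 therefore persists for large $t$. The choice $b=u/t$ shows that $L=O(1/t)$. Apply assertion 2 with $|S|=1$ and $k\le N$. ∎

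### S.4 Replacing the exponential by a polynomial

For a complex $n\times n$ matrix $M$ with singular values $\sigma_1\ge\dots\ge\sigma_n$, put
$$s_\alpha(M)=\max(\log\sigma_\alpha,0),\qquad u_q(M)=\sum_{\alpha\le q}s_\alpha(M),\qquad\kappa(M)=\|s(M)\|_2.$$
Then $u_q(M)=\max_{0\le j\le q}\log\|\Lambda^jM\|_{\rm op}$. We use three standard consequences.

- **(F1)** Up to an additive constant depending on $n$, $u_q(M)$ is the logarithm of the largest modulus of a minor of order at most $q$. The empty minor equals 1.
- **(F2)** If $C\geq0$ and $u_q(M)\le C+\sum_{\alpha\le q}t_\alpha$ for all $q$, then $\kappa(M)\le C+\|t\|_2$. Indeed, summation by parts gives $\|s\|^2\le Cs_1+\langle s,t\rangle$.
- **(F3)** $\kappa(MM')\le\kappa(M)+\kappa(M')$, by submultiplicativity of exterior powers and (F2).

Suppose that a set $S$ of size $1\le m<N$ is not harmless on $\mathcal S_{++}(n)$. Lemma 1 yields $\theta_\nu$ with $R_\nu=|\theta_\nu|\to\infty$ and $G_S(\theta_\nu)$ bounded below. Apply a congruence taking $p_\nu$ to $I$. It takes $o$ to $o_\nu=e^{R_\nu W_\nu}$ and the predictions to $e^{R_\nu H_\nu(x_i)}$. Here $H_\nu$ is linear and $\|W_\nu\|+\sum_j\|H_\nu(e_j)\|=1$.

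Along a subsequence, $W_\nu\to W$, $H_\nu\to H$ and $f_i(\theta_\nu)/R_\nu\to\varphi_i$. Then
$$\varphi_i\ge r_i:=\|W-H(x_i)\|,\qquad\sum_{i\in S}\varphi_i\ge\sum_{i\notin S}\varphi_i.\tag{7}$$
Let $\bar\varphi$ be the mean of $\varphi_j$ over $j\notin S$, and write $\kappa_\nu(M)=\kappa(o_\nu^{-1/2}Mo_\nu^{1/2})$.

**Lemma 2.** *If $c$ is a positive integer with $(1+c)m\le m_0$, then $\varphi_i>r_i+2c\bar\varphi$ for some $i\in S$.*

*Proof.* Put $\beta=2cm/(N-m)$, which is less than 1 because $m_0<N/2$. If the conclusion fails, (7) gives $\sum_Sr_i\ge(1-\beta)\sum_{i\notin S}r_i$.

Form $T$ by adding to $S$ the $cm$ clean indices with largest $r_i$. Then $2\sum_{T\setminus S}r_i\ge\beta\sum_{i\notin S}r_i$, so $\sum_Tr_i\ge\sum_{i\notin T}r_i$. Since $|T|\le m_0$ and $(W,H)\neq0$, this contradicts (3) and (5) with $\tau=0$. ∎

**Lemma 3.**

1. *If the complex matrices $M_\nu$ are bounded and commute with $H_\nu(x_j)$, then $\limsup\kappa_\nu(M_\nu)/R_\nu\le\varphi_j/\sqrt2$.*
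2. *For each $i$ there are nonzero real polynomials $P_\nu$, of degree less than $n$ and with bounded coefficients, such that*
$$\varphi_i\le r_i+4\sqrt2\,\liminf\kappa_\nu\big(P_\nu(H_\nu(x_i))\big)/R_\nu.$$

*Proof.* 1. Put $X=o_\nu^{-1/2}e^{R_\nu H_\nu(x_j)/2}$. Then $o_\nu^{-1/2}M_\nu o_\nu^{1/2}=XM_\nu X^{-1}$ and $\kappa(X)^2+\kappa(X^{-1})^2=f_j^2/4$. By (F3), $\kappa_\nu(M_\nu)\le f_j/\sqrt2+O(1)$.

2. Let $\xi_\alpha$ be the distinct eigenvalues of $H(x_i)$. For large $\nu$, let $\Pi_\alpha$ be the spectral projection of $H_\nu(x_i)$ for its eigenvalues near $\xi_\alpha$. The matrices $Q=\sum_\alpha\pm\Pi_\alpha$ form a finite group, which acts by the isometries $Y\mapsto QYQ$.

Choose $Q_\nu$ maximizing $\mathrm{dist}(o_\nu,Qo_\nu Q)$, and call the maximum $\delta_\nu$. The singular values of an involution are symmetric under inversion, so $\delta_\nu=2\sqrt2\,\kappa_\nu(Q_\nu)$.

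The circumcenter $Y_\nu$ of the orbit of $o_\nu$ lies within $\delta_\nu$ of $o_\nu$. It is fixed by the group, so it commutes with $\bar H_\nu=\sum_\alpha\xi_\alpha\Pi_\alpha$. The matrix $\bar H_\nu$ in turn commutes with $H_\nu(x_i)$ and differs from it by $o(1)$. Since $\|\log Y_\nu-R_\nu W_\nu\|\le\delta_\nu$, we obtain
$$f_i\le\delta_\nu+\|\log Y_\nu-R_\nu\bar H_\nu\|+o(R_\nu)\le2\delta_\nu+R_\nu r_i+o(R_\nu).$$

It remains to express $Q_\nu$ as a polynomial. Let $\chi_\nu$ be the characteristic polynomial of $H_\nu(x_i)$. Using the signs of $Q_\nu$ and small fixed circles $\Gamma_\alpha$ around the $\xi_\alpha$, set
$$P_\nu(t)=\sum_\alpha\frac{\pm1}{2\pi\mathrm i}\oint_{\Gamma_\alpha}\frac{\chi_\nu(z)-\chi_\nu(t)}{(z-t)\chi_\nu(z)}\,dz.$$
This polynomial is real, has degree less than $n$, and has bounded coefficients. By Cayley–Hamilton, $P_\nu(H_\nu(x_i))=Q_\nu$. ∎

### S.5 Proof of Theorem 3

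The next lemma is a quantitative form of the familiar fact that a drop in rank forces minors to vanish to high order. Its multiplicative constant does not depend on $n$.

**Lemma 4.** *Let $D\ge1$, let $z_*\in\mathbb C$, and let $z_j$, $j\in I$, be distinct points with $|I|\ge4D$. There is a constant $C$, depending only on $n$, $D$ and these points, such that every $n\times n$ matrix polynomial $M(z)$ of degree at most $D$ satisfies*
$$\kappa(M(z_*))\le\frac{14}{|I|}\sum_{j\in I}\kappa(M(z_j))+C.$$

*Proof.* Constants below are independent of $M$. Fix a closed disc containing all the points in its interior. Let $U_q$ be the maximum of $u_q(M(z))$ on this disc, so that $U_0=0$. Let $\bar s$ and $\bar u_q$ be the means of $s(M(z_j))$ and $u_q(M(z_j))$ over $I$.

Fix $q\ge1$ and put $h=\lfloor q/2\rfloor$. At least $2D$ nodes satisfy $u_q(M(z_j))\le2\bar u_q$. At such a node write $M(z)=M(z_j)+E(z)$.

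Let $g(z)$ be a minor of $M(z)$ of order at most $q$. Expand it as a signed sum of products of a minor of $M(z_j)$ and a complementary minor of $E(z)$. Terms in which the minor of $E$ has order greater than $h$ are divisible by $(z-z_j)^{h+1}$.

The same expansion, applied to $E=M-M(z_j)$, together with (F1) bounds every minor of $E$ of order at most $h$ by $Ce^{U_h+2\bar u_q}$ on the disc. The remaining terms of $g$ are therefore bounded by $Ce^{U_h+4\bar u_q}$. By Cauchy's estimates, so are the derivatives of $g$ of orders $0,\dots,h$ at $z_j$.

Since $\deg g\le qD<2D(h+1)$, Hermite interpolation at $2D$ such nodes gives the same bound for $g$ on the whole disc. Thus $U_q\le U_{\lfloor q/2\rfloor}+4\bar u_q+C$. Iterating,
$$u_q(M(z_*))\le4\sum_{l\ge0}\bar u_{\lfloor q/2^l\rfloor}+C\le4\sum_{\alpha\le q}t_\alpha+C,\qquad t_\alpha=\sum_{l\ge0}2^{-l}\,\bar s_{\lceil\alpha/2^l\rceil}.$$
Here $\|t\|_2\le\sum_l2^{-l/2}\|\bar s\|_2=(2+\sqrt2)\|\bar s\|_2$. Apply (F2), the triangle inequality for $\bar s$, and $4(2+\sqrt2)<14$. ∎

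*Proof of Theorem 3.* Suppose $S$ is not harmless and $1\le m=|S|\le m_0/(29+140n/N)$. Use the sequence constructed in S.4. Since $N>58m$, we have
$$D:=\lfloor(N-m)/4\rfloor\ge N/5,\qquad J:=\lceil n/D\rceil\le1+5n/N,\qquad(1+28J)m\le m_0.$$

Choose a linear form $\omega$ that vanishes at no design point, and an affine parametrization $x(z)$ of the line $\{\omega=1\}$. Write $x_j/\omega(x_j)=x(z_j)$. The $z_j$ are distinct by Assumption 1(ii).

Fix $i\in S$ and take $P_\nu$ from Lemma 3. Factor $P_\nu(\omega(x_i)t)$ over $\mathbb C$ as a scalar times linear factors of unit coefficient norm. By compactness, the product of these factors has norm bounded below, so the scalar is bounded. Grouping factors gives
$$P_\nu(\omega(x_i)t)=\prod_{l=1}^JP_{\nu,l}(t),$$
where each $P_{\nu,l}$ has degree at most $D$ and bounded coefficients.

Apply Lemma 4 to $o_\nu^{-1/2}P_{\nu,l}(H_\nu(x(z)))o_\nu^{1/2}$, with the clean nodes and $z_*=z_i$. At each clean node, assertion 1 of Lemma 3 applies. Summing over $l$ by (F3) and using assertion 2 of Lemma 3 yields
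$$\varphi_i\le r_i+4\sqrt2\cdot14J\cdot\bar\varphi/\sqrt2=r_i+56J\bar\varphi.$$
This holds for all $i\in S$, contradicting Lemma 2 with $c=28J$. The first assertion follows.

Now write $\mu=1+m(\mathcal S_{++}(n))$ and $\gamma=m_0/N$. The first assertion and Corollary 1 give
$$\mu\ge\max\big\{1,\ \gamma L/3,\ \gamma\min(N,N^2/n)/169\big\},$$
so $\gamma\mathsf B\le173\mu$. The full index set is fatal by Theorem 1, so $\mu\le N$. If $\lceil L/2+N^2/n\rceil<N$, then sets of that size are fatal by Corollary 1. Otherwise $\mathsf B=N$. In either case $\mu\le\mathsf B$. ∎

### S.6 Proof of Theorem 4

Take $Y\in\mathcal S_{++}(n)$, a linear map $H$ from $\mathbb R^d$ to symmetric matrices, and a real polynomial $P$ of degree less than $n$. These data have $K$ real parameters. Let $Z_q(x)$ be the sum of the squares of all minors of order at most $q$ of $Y^{-1}P(H(x))Y$, including the empty minor. It is a nonzero polynomial of bounded degree.

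Let $\mathcal Z$ be the closure of the set of products $Z_1\cdots Z_n$, normalized to unit coefficient norm. Semialgebraic images and closures do not increase dimension [15, Sec. 2.8], so $\mathcal Z$ is semialgebraic of dimension at most $K$. Its members are nonzero polynomials. Hence
$$\{(Z,x_0',\dots,x_K'):\ Z\in\mathcal Z,\ Z(x_0')=\dots=Z(x_K')=0\}$$
has dimension at most $K+(K+1)(d-1)<(K+1)d$. For almost every design, therefore, no member of $\mathcal Z$ vanishes at more than $K$ design points. Fix such a design.

Suppose $S$ is not harmless and $1\le m=|S|\le m_0/4$. Use the sequence of S.4, fix $i\in S$, and take $P_\nu$ from Lemma 3. Form $Z_{q,\nu}$ from $(o_\nu^{1/2},H_\nu,P_\nu)$. Along a subsequence, each normalized $Z_{q,\nu}$ converges to a nonzero polynomial. The normalized product of these limits belongs to $\mathcal Z$.

Thus, for all but at most $K$ indices $j$, none of the limits vanishes at $x_j$. For these $j$, we have $Z_{q,\nu}(x_i)\le C\,Z_{q,\nu}(x_j)$ for all $q$ and all large $\nu$. By (F1) and (F2),
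$$\kappa_\nu\big(P_\nu(H_\nu(x_i))\big)\le\kappa_\nu\big(P_\nu(H_\nu(x_j))\big)+O(1).$$
Lemma 3 now gives $\varphi_i\le r_i+4\varphi_j$.

Since $m<N/8$ and $N\ge4K$, we have $N-m\ge3K$. Averaging over the admissible clean indices gives
$$\varphi_i\le r_i+\frac{4(N-m)}{N-m-K}\,\bar\varphi\le r_i+6\bar\varphi.$$
This holds for all $i\in S$, contradicting Lemma 2 with $c=3$. ∎
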